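\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\Ker{{\sf Ker}}
\def\re{\mathop{\rm Re}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\cO{\mathcal{O}}
\def\sA{{\sf A}}
\def\sB{{\sf B}}
\def\sC{{\sf C}}
\def\sD{{\sf D}}
\newcommand{\del}{\partial}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Dissipative Synthesis]{The Synthesis of Dissipative Distributed Systems with Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper solves the dissipative synthesis problem of Willems and Trentelman, the behavioural form of $H_\infty$ control, for linear constant coefficient partial differential equations on $\R\times\R^n$. The controller is any system of such equations in the control variables, and dissipativity is tested on the past of compactly supported trajectories. A controller is shown to exist if and only if there are two coupled storage functions which are rational in the spatial frequency. For plants with algebraic coefficients, this condition is shown to be decidable, for every $n$. An application to the Maxwell equations shows that the best gain of a differential controller can exceed, by an arbitrary factor, the gain obtained by treating each spatial frequency separately.
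\end{abstract}

\maketitle

{\tiny \hspace{7mm} Keywords: Achievable behaviours; Dissipative systems; Linear matrix inequalities; Real function fields; Maxwell equations.}

{\tiny \hspace{7mm} Mathematics Subject Classification: 93B36, 93C20, 93B25, 12D15}

\section{introduction}

This paper determines when a distributed system can be made dissipative by a controller. Both the plant and the controller are defined by linear constant coefficient partial differential equations, in time and in any number $n$ of space variables. We obtain a necessary and sufficient condition, and we show that an algorithm decides it when the coefficients of the plant are algebraic numbers.

A controller acts by adding laws to those of the plant, and the behaviours that can result are called achievable. Willems and Trentelman \cite{wt} characterised them for ordinary differential equations, van der Schaft \cite{sc} constructed a canonical controller that achieves them, and Shankar \cite{sh} carried both results over to distributed systems. In \cite{wt}, however, this characterisation is a first step. The question there is whether some achievable behaviour leaves the disturbances free and attenuates their effect, causally, by a prescribed factor. The answer is that two systems derived from the plant must be dissipative, with storage functions which satisfy a coupling inequality. It is this question that we take up for distributed systems.

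Several parts of such a theory are known. Pillai and Willems \cite{pw} constructed the storage and flux of a given dissipative distributed system, using Artin's solution of Hilbert's 17th problem. Belur, Pillai and Trentelman \cite{bpt} approached synthesis through the linear algebra of indefinite forms. Bamieh, Paganini and Dahleh \cite{bpd} solve control problems for spatially invariant plants at each spatial frequency $\xi$ separately, and their controllers are in general convolutions over all of space. For plants on a lattice, D'Andrea and Dullerud \cite{dd} give sufficient conditions for a local controller to exist. Bliman \cite{bl} shows that a {\em strict} matrix inequality, solvable at each point of a {\em compact} parameter set, has a polynomial solution.

A controller which is a system of differential equations depends rationally on $\xi$. Here $\xi$ ranges over all of $\R^n$ and the inequalities are not strict, so approximation is not available. The problem is therefore one about the field $\R(\xi)$, and we treat it as such.

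Theorem 3.1 states that a controller exists if and only if the inequalities of Willems and Trentelman have a solution which is rational in $\xi$. Equivalently, there are energy densities and fluxes, expressed in suitable potentials, which satisfy these inequalities at every point of space and time. No controllability, properness or strictness is assumed. As in \cite{sh}, the interconnection is not required to be regular, and as in \cite{pw,wt}, dissipativity is tested on compactly supported trajectories.

This condition involves rational functions of unknown degree, and the solvability of polynomial equations in such functions is undecidable \cite{de}. We prove nevertheless that linear matrix inequalities over $\R(\xi)$, with algebraic coefficients, are decidable (Theorem 4.1). Hence so is the synthesis problem for plants with algebraic coefficients (Theorem 4.2). The proof shows that every unsolvable instance has a finite certificate, built from prime divisors. For a single quadratic form, the underlying local-global principle is that of Br\"ocker and Prestel \cite{br,pr} (see \cite{bs} for function fields); we need it for several forms at once. The closest decision procedures that I know are those for the separation of semialgebraic sets \cite{aab}, and for a linear equation in positive polynomials of one variable \cite{do}.

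The last section returns to the control of the electro-magnetic field by charge and current, studied in \cite{sh}. It exhibits a family of problems in which the best gain of a differential controller is exactly a parameter $\mu$, while design at each frequency gives a gain less than $\min(\mu,\sqrt2)$.

\section{dissipative subsystems of a distributed system}

Let $A=\C[\del_t,\del_1,\ldots,\del_n]$, and let $\F$ be the space of distributions, or of smooth functions, of $(t,x)\in\R\times\R^n$. A submodule $P\subset A^{k_w+k_c}$ defines the plant $B=\Ker_\F(P)$, whose trajectories $(w,c)$ consist of the variables to be controlled and the control variables. We write $\iota_w,\iota_c$ and $\pi_w,\pi_c$ for the corresponding inclusions and projections. The hidden and the manifest systems of the plant are
\[
B_0=\iota_w^{-1}(B)=\Ker_\F(\pi_w(P)),\qquad B_w=\pi_w(B)=\Ker_\F(\iota_w^{-1}(P)).
\]
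A controller is a submodule $C\subset A^{k_c}$, and it achieves the system $\pi_w(\Ker_\F(P+\iota_c(C)))$. We use the following result.

\begin{theorem}[Shankar \cite{sh}] A system $B'=\Ker_\F(N)\subset\F^{k_w}$ is achievable if and only if $\iota_w^{-1}(P)\subset N\subset\pi_w(P)$. It is then achieved by the canonical controller $\iota_c^{-1}(\iota_w(N)+P)$.
\end{theorem}

Identify $A$ with $\C[s,\xi]$ by $\del_t=s$, $\del_j=i\xi_j$. Let $\K=\C(\xi)$, and let $Q=\K(s)$ be the field of fractions of $A$. A statement holds for {\em generic} $\xi$ if it holds outside a proper algebraic subset of $\R^n$. For a matrix $T$ over $\K$, we write $T^*$ for the conjugate transpose, $\xi$ being real. For a matrix over $Q$, we write $T^\sim$ for the result of also replacing $s$ by $-s$.

The {\em symbol space} of $B'=\Ker_\F(N)$ is the subspace $\V(B')\subset Q^{k_w}$ annihilated by $N$. Its dimension is the {\em rank} of $B'$, the number of its free variables. A {\em potential} for a subspace of $Q^{k_w}$ is a matrix $M$ over $A$ whose columns are a basis of it. If $M$ is a potential for $\V(B')$, then $M(\del)\ell\in B'$ for every smooth $\ell$.

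Let $k_w=m+p$, and write $w=(d,f)$, where $d$ consists of $m$ disturbances and $f$ of $p$ variables to be kept small. Let $\Sigma={\rm diag}(I_m,-I_p)$, so that $w^*\Sigma w=|d|^2-|f|^2$. Every constant nonsingular indefinite supply rate has this form in suitable coordinates.\medskip

\noindent Definition: A system $B'\subset\F^{k_w}$ is dissipative if
\[
\int_{-\infty}^0\int_{\R^n}w^*\Sigma w\;dx\,dt\geqslant0
\]
for every smooth compactly supported $w\in B'$.\medskip

The synthesis problem of \cite{wt} now reads as follows.\medskip

{\em Given the plant $B$, is there an achievable system which is dissipative and of rank $m$?}\medskip

Call $G\in Q^{p\times m}$ {\em contractive} if $\|G(s,\xi)\|\leqslant1$ at all the points with $\re s>0$ and $\xi\in\R^n$ where it is defined. For generic $\xi$, the matrix $G(\cdot,\xi)$ is then proper and has no pole in the closed right half plane. It is thus the transfer function of a causal contraction on $L^2(\R)$.

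\begin{proposition} A system $B'$ of rank $m$ is dissipative if and only if $\V(B')$ is the graph $\{(d,Gd)\mid d\in Q^m\}$ of a contractive matrix $G$.
\end{proposition}
\pf Let $B'$ be dissipative, and let $M$ be a potential for $\V(B')$, with row blocks $M_d,M_f$. Let $\re\lambda>0$, $a\in\C^m$, and let $\psi$ be a test function on $\R^n$. Apply the definition to $M(\del)(\chi(t)e^{\lambda t}\psi(x)a)$, where the cut-off $\chi$ equals 1 on $[-T,1]$ and has derivatives bounded independently of $T$. Letting $T\to\infty$, we obtain
\[
\int|\hat\psi(\xi)|^2\,a^*M(\lambda,\xi)^*\Sigma M(\lambda,\xi)a\;d\xi\geqslant0 .
\]
Take $\psi=\epsilon^{n/2}e^{i\xi_0\cdot x}\psi_0(\epsilon x)$ and let $\epsilon\to0$. It follows that $|M_fa|\leqslant|M_da|$ at every $(\lambda,\xi_0)$. As $M$ has rank $m$, the block $M_d$ is nonsingular, and $G=M_fM_d^{-1}$ is contractive.

Conversely, let $\V(B')$ be the graph of a contractive $G$. After multiplication by a nonzero element of $A$, the rows of $(-G,\ I)$ are laws of $B'$. Hence the Fourier transform of a smooth compactly supported $(d,f)\in B'$ satisfies $\hat f=G(i\omega,\xi)\hat d$ almost everywhere. Now transform in $x$ alone. By causality, $\int_{-\infty}^0|\hat f(t,\xi)|^2dt\leqslant\int_{-\infty}^0|\hat d(t,\xi)|^2dt$ for almost all $\xi$, and it remains to integrate over $\xi$. \epf

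\begin{corollary} The synthesis problem is solvable if and only if there is a contractive $G$ with
\begin{equation}\label{sandwich}
\V(B_0)\subset{\rm graph}(G)\subset\V(B_w).
\end{equation}
A solution is then $\Ker_\F(N)$, where $N$ consists of the elements of $\pi_w(P)$ that annihilate the graph.
\end{corollary}
\pf Necessity follows from Theorem 2.1 and Proposition 2.1. Conversely, the second inclusion in (\ref{sandwich}) gives $\iota_w^{-1}(P)\subset N$, so that $\Ker_\F(N)$ is achievable. By the first inclusion, every row which annihilates the graph lies in $\pi_w(P)$ after multiplication by a nonzero element of $A$. Thus the symbol space of $\Ker_\F(N)$ is the graph. \epf

We say that the {\em gain} $\gamma>0$ is achievable if (\ref{sandwich}) holds for some $G$ with $G/\gamma$ contractive. This is the synthesis problem with $d$ replaced by $\gamma d$.\medskip

\noindent Remark 2.1: In \cite{wt}, where $n=0$, the systems $B_0$, $B_w$ and $B'$ are taken to be controllable. We do not need this, because by Proposition 2.1 the problem depends only on symbol spaces. For the same reason, it concerns the response of $f$ to $d$, and places no condition on the autonomous part of the controlled system.

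\section{the synthesis theorem}

A hermitian matrix or form $H$ over $\K$ is nonnegative, $H\succeq0$, if $H(\xi)$ is positive semidefinite for generic $\xi$. It is positive, $H\succ0$, if it is also nonsingular. By Artin's theorem, a nonnegative rational function is a sum of squares. Diagonalising $H$, we see that $H\succeq0$ if and only if $H=L^*L$ for some rectangular matrix $L$ over $\K$.

A {\em pair of potentials} for the plant consists of a potential $M$ for $\V(B_0)$, and a potential $M'$ for
\[
\{w'\in Q^{k_w}\mid w'^\sim\Sigma w=0\ \mbox{ for all }w\in\V(B_w)\}.
\]
Thus $\V(B_w)$ is the kernel of $M'^\sim\Sigma$, and $M'^\sim\Sigma M=0$. Either matrix may have no columns. Choose $h\geqslant1$ such that $M=\sum_{j=0}^hM_js^j$ and $M'=\sum_{j=0}^hM'_js^j$. For vectors $\ell_0,\ldots,\ell_h$ over $\K$, which stand for the time derivatives of $\ell$, set
\[
z=(\ell_0,\ldots,\ell_{h-1}),\qquad\dot z=(\ell_1,\ldots,\ell_h),\qquad w=\textstyle\sum_jM_j\ell_j .
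\]
Define $z',\dot z',w'$ in the same way from $M'$ and $\ell'_0,\ldots,\ell'_h$. The polynomial $\sum\zeta^j\eta^lM_j'^*\Sigma M_l$ vanishes when $\zeta=-\eta$, and so is divisible by $\zeta+\eta$. This says that there is a unique matrix $\Theta$ with
\begin{equation}\label{theta}
\dot z'^*\Theta z+z'^*\Theta\dot z=w'^*\Sigma w .
\end{equation}
Consider the following linear matrix inequalities in two unknown hermitian matrices $\Psi,\Psi'$ over $\K$:
\begin{equation}\label{lmi}
w^*\Sigma w-2\re z^*\Psi\dot z\succeq0,\qquad
-w'^*\Sigma w'-2\re z'^*\Psi'\dot z'\succeq0,\qquad
\begin{pmatrix}\Psi&\Theta^*\\ \Theta&-\Psi'\end{pmatrix}\succeq0 .
\end{equation}
The first two concern forms in the $\ell_j$ and in the $\ell'_j$, and say that $\Psi$ and $\Psi'$ are storage functions. The third is the coupling condition.

Below, a quadratic (or sesquilinear) differential form is a hermitian (or sesquilinear) expression, with constant coefficients, in finitely many derivatives of its arguments.

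\begin{theorem} For every plant $B$ as in Section 2, the following are equivalent.

{\rm(i)} There is an achievable dissipative system of rank $m$.

{\rm(ii)} The inequalities {\rm(\ref{lmi})} have a solution over $\C(\xi)$ for some choice of $M,M',h$.

{\rm(iii)} They have a solution over $\C(\xi)$ for every such choice.

{\rm(iv)} For some pair of potentials, there are quadratic differential forms $e(\ell),e'(\ell')$, a sesquilinear differential form $\theta(\ell',\ell)$, and $n$-tuples $\phi(\ell),\phi'(\ell'),\chi(\ell',\ell)$ of such forms, for which
\begin{gather*}
\del_te+\nabla\cdot\phi\leqslant w^*\Sigma w,\qquad
\del_te'+\nabla\cdot\phi'\leqslant-w'^*\Sigma w',\qquad
\del_t\theta+\nabla\cdot\chi=w'^*\Sigma w,\\
e-e'+2\re\theta\geqslant0
\end{gather*}
at every point, for all smooth $\ell,\ell'$, where $w=M(\del)\ell$ and $w'=M'(\del)\ell'$.
\end{theorem}

Spectral factorisation into stable and unstable parts, and the solution of Riccati equations, lead out of the field $\K$. We replace them by three lemmas which stay inside it. The first is a matrix form of Cassels' theorem on sums of squares (see \cite{ti}); we include a proof, by the lattice argument that goes with Harder's theorem on unimodular forms.

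\begin{lemma} Let $\Pi=\Pi^\sim$ be a square matrix over $\K[s]$, such that $\Pi(i\omega,\xi)$ is positive semidefinite for real $\omega$ and generic $\xi$. Then $\Pi=S^\sim S$ for a rectangular matrix $S$ over $\K[s]$.
\end{lemma}
\pf Artin's theorem in the variables $(\omega,\xi)$ gives $\Pi=S_0^\sim S_0$, where $S_0$ is a matrix over $Q$ with, say, $k$ rows. For a $\K[s]$-submodule $\Lambda\subset Q^k$, let $\Lambda^\#=\{v\mid v^\sim\Lambda\subset\K[s]\}$. Let $\Lambda$ be generated by the columns of $S_0$, so that $\Lambda\subset\Lambda^\#$. The module $\Lambda_1=\Lambda+\K[s]^k$ is free of rank $k$. Hence so is $\Lambda_1^\#=\Lambda^\#\cap\K[s]^k$, and $\Lambda_1^{\#\#}=\Lambda_1$. For $\Lambda_2=\Lambda+\Lambda_1^\#$, the modular law gives
\[
\Lambda_2^\#=\Lambda^\#\cap(\Lambda+\K[s]^k)=\Lambda+\Lambda_1^\#=\Lambda_2 .
\]
Choose a column reduced basis $T$ of $\Lambda_2$. Thus $T=(T_\infty+O(1/s))\,{\rm diag}(s^{\delta_j})$, with integers $\delta_j$ and with $T_\infty$ invertible over $\K$. As $\Lambda_2^\#=\Lambda_2$, the matrix $T^\sim T$ is polynomial and unimodular, so $\sum\delta_j=0$. Its $j$-th diagonal entry has degree exactly $2\delta_j$, so $\delta_j\geqslant0$. Hence every $\delta_j$ is 0, and $T^\sim T=T_\infty^*T_\infty$. Write $S_0=TS_1$ with $S_1$ polynomial, and take $S=T_\infty S_1$. \epf

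The second is the bounded real lemma over $\K$. For $n=1$, arguments of this kind go back to the two-variable network synthesis of Youla and Koga.

\begin{lemma} Let $G$ be contractive, and let $G=\sD+\sC(sI-\sA)^{-1}\sB$ be a minimal realisation over the field $\K$. Then there is $H\succ0$ over $\K$ such that, as a form in $(a,d)$,
\[
|d|^2-|\sC a+\sD d|^2-2\re a^*H(\sA a+\sB d)\succeq0 .
\]
\end{lemma}
\pf Write $\Phi=(sI-\sA)^{-1}\sB$. Let the columns of $\binom XY$ be a basis of the kernel of $(sI-\sA,\ -\sB)$ over $\K[s]$. This matrix has a polynomial left inverse, $Y$ is square and nonsingular, and $X=\Phi Y$. As $GY$ is polynomial, Lemma 3.1 gives $Y^\sim(I-G^\sim G)Y=S^\sim S$.

Write $S=\alpha X+\beta Y$ with $\alpha,\beta$ polynomial, and divide $\alpha$ on the right by $sI-\sA$. We obtain $SY^{-1}=L\Phi+W$, where $L$ is a matrix over $\K$ and $W$ is polynomial in $s$. Since $SY^{-1}$ is bounded on the imaginary axis, $W$ is independent of $s$. With $\sC_1=\binom\sC L$ and $\sD_1=\binom\sD W$, we now have
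\[
(\sD_1+\sC_1\Phi)^\sim(\sD_1+\sC_1\Phi)=I .
\]

For generic $\xi$ the realisation remains minimal, so the eigenvalues of $\sA(\xi)$ lie in the open left half plane. The linear equation $\sA^*H+H\sA+\sC_1^*\sC_1=0$ therefore has a unique solution over $\K$, and $H\succ0$ by observability. It gives $\Phi^\sim\sC_1^*\sC_1\Phi=\sB^*H\Phi+\Phi^\sim H\sB$, and hence
\[
I=\sD_1^*\sD_1+T+T^\sim,\qquad T=(\sD_1^*\sC_1+\sB^*H)\Phi .
\]
The matrices $T$ and $T^\sim$ are strictly proper and have no pole in common. So $\sD_1^*\sD_1=I$ and $T=0$, and by controllability $\sD_1^*\sC_1+\sB^*H=0$. These identities show that the form in the statement equals $|La+Wd|^2$. \epf

The third is the extension theorem of Phillips and Parrott \cite{pa}, together with the observation that the central solution of \cite{dkw} is rational. Such completions are also the basis of the matrix inequality approach to $H_\infty$ control \cite{ga}.

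\begin{lemma} Let $Z_+,Z_-$ be finite dimensional spaces over $\K$ with positive forms, and give $Z_+\oplus Z_-$ the difference of these forms. Let $Z_1$ be a nonnegative subspace, and $Z_2$ a nonpositive subspace orthogonal to it. Then there is a $\K$-linear map $U:Z_+\to Z_-$, which is a contraction for generic $\xi$, whose graph contains $Z_1$ and is orthogonal to $Z_2$.
\end{lemma}
\pf There are subspaces $Y_\pm\subset Z_\pm$ such that $Z_1$ is the graph of a contraction $T_1:Y_+\to Z_-$, and $Z_2$ is the graph of a contraction $T_2:Y_-\to Z_+$. We need $U$ to extend $T_1$, and $U^*$ to extend $T_2$. Decompose $Z_\pm=Y_\pm\oplus Y_\pm^\perp$. Orthogonality says that $T_1=\binom ac$ and $T_2^*=(a,\ b)$ have the same block $a$. Set
\[
U=\begin{pmatrix}a&b\\c&-c(I-a^*a)^+a^*b\end{pmatrix}.
\]
Here $(\cdot)^+$ is the pseudo-inverse, which is defined over $\K$ and commutes with evaluation at generic $\xi$. At such a point, let $\Delta=(I-a^*a)^{1/2}$ and $\Delta_*=(I-aa^*)^{1/2}$. Then $c_0=c\Delta^+$ and $b_0=\Delta_*^+b$ are contractions, with $c=c_0\Delta$ and $b=\Delta_*b_0$. As $a^*\Delta_*^+=\Delta^+a^*$,
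\[
U=\begin{pmatrix}I&0\\0&c_0\end{pmatrix}\begin{pmatrix}a&\Delta_*\\ \Delta&-a^*\end{pmatrix}\begin{pmatrix}I&0\\0&b_0\end{pmatrix},
\]
and the middle factor is unitary. \epf

\noindent Proof of Theorem 3.1: Given a space $X$ over $\K$ with a positive form $\langle\,,\rangle$, equip $Z=X\oplus X\oplus\K^{k_w}$ with the hermitian form whose value at $(a,b,d,f)$ is
\begin{equation}\label{krein}
|d|^2-|f|^2-2\re\langle a,b\rangle=\big(\tfrac12|a-b|^2+|d|^2\big)-\big(\tfrac12|a+b|^2+|f|^2\big).
\end{equation}
The right side exhibits $Z$ as $Z_+\oplus Z_-$.

(ii) $\Rightarrow$ (i). Let $X$ be the space of pairs $(z,z')$ modulo the kernel of the coupling matrix, with the positive form that this matrix induces. We write $z$ and $z'$ also for the classes of $(z,0)$ and $(0,z')$. By (\ref{lmi}), the subspace $Z_1$ of all $(z,\dot z,w)$ is nonnegative, and the subspace $Z_2$ of all $(z',\dot z',w')$ is nonpositive. By (\ref{theta}) they are orthogonal. Let $\Gamma$ be the graph of the map $U$ of Lemma 3.3.

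The condition $(a,sa,d,f)\in\Gamma\otimes Q$ reads
\[
(1+s)a=(1-s)U_{11}a+U_{12}d,\qquad f=(1-s)U_{21}a+U_{22}d .
\]
When $\re s>0$ we have $|1-s|<|1+s|$, and $U_{11}$ is a contraction. Hence these equations determine $a$ and $f=Gd$ from $d$. As (\ref{krein}) is nonnegative on $\Gamma$, we have $|d|^2-|Gd|^2\geqslant2|a|^2\re s$ pointwise, so $G$ is contractive.

Putting $\ell_j=s^j\ell$ gives an element $(z,sz,M\ell)$ of $Z_1\otimes Q\subset\Gamma\otimes Q$. Thus $\V(B_0)$ lies in the graph of $G$. Similarly $(z',sz',M'\ell')\in Z_2\otimes Q$. Extend the form to $Z\otimes Q$, sesquilinearly with respect to $\sim$. Since $s^\sim=-s$, the product of this last element with $(a,sa,d,Gd)$ is $(M'\ell')^\sim\Sigma\binom d{Gd}$. It vanishes because $\Gamma$ is orthogonal to $Z_2$. So the graph lies in $\V(B_w)$, and Corollary 2.1 applies.

(i) $\Rightarrow$ (iii). Let $G$ be as in Corollary 2.1. Let $X$ be the state space of Lemma 3.2, with the form $H$. By that lemma, the subspace $\Gamma=\{(a,\sA a+\sB d,d,\sC a+\sD d)\}$ is nonnegative. It has the dimension of $Z_+$, so it is the graph of a contraction defined on all of $Z_+$, and $\Gamma^\perp$ is nonpositive. Explicitly,
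\[
\Gamma^\perp=\{(a,b,d,f)\mid d=\sD^*f+\sB^*Ha,\ \ Hb=-\sA^*Ha-\sC^*f\}.
\]
By (\ref{sandwich}), $M_f=GM_d$ and $M'_d=G^\sim M'_f$. Set
\[
Y=(sI-\sA)^{-1}\sB M_d,\qquad Y'=-H^{-1}(sI+\sA^*)^{-1}\sC^*M'_f .
\]
Then the columns of $(Y,sY,M)$ lie in $\Gamma\otimes Q$, and those of $(Y',sY',M')$ lie in $\Gamma^\perp\otimes Q$.

The matrices $(sI-\sA)Y$ and $\sC Y=M_f-\sD M_d$ are polynomial in $s$. By observability $\binom{sI-\sA}{\sC}$ has a polynomial left inverse, so $Y$ is polynomial. In the same way, controllability shows that $Y'$ is polynomial. Both have degree less than $h$. Let ${\bf Y}=(Y_0,\ldots,Y_{h-1})$ and ${\bf Y}'$ be their coefficient matrices. Comparing powers of $s$, we find that
\[
({\bf Y}z,{\bf Y}\dot z,w)\in\Gamma,\qquad({\bf Y}'z',{\bf Y}'\dot z',w')\in\Gamma^\perp
\]
for all $\ell_j,\ell_j'$. Thus $\Psi={\bf Y}^*H{\bf Y}$ and $\Psi'=-{\bf Y}'^*H{\bf Y}'$ satisfy the first two inequalities in (\ref{lmi}). Orthogonality, and the uniqueness in (\ref{theta}), give $\Theta={\bf Y}'^*H{\bf Y}$. The coupling matrix is therefore $({\bf Y},{\bf Y}')^*H({\bf Y},{\bf Y}')\succeq0$.

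(iii) $\Rightarrow$ (iv). Factor the three matrices in (\ref{lmi}) as $L_1^*L_1$, $L_2^*L_2$ and $(L,L')^*(L,L')$. Multiplying $M,M'$ by a nonzero real polynomial in $\xi$, and $\Psi,\Psi'$ by its square, we may assume that these factors are polynomial. They are then differential operators in $x$. With $\ell_j=\del_t^j\ell$ and $\ell'_j=\del_t^j\ell'$, put
\[
e=|Lz|^2,\qquad e'=-|L'z'|^2,\qquad\theta=(L'z')^*Lz .
\]
Then $e-e'+2\re\theta=|Lz+L'z'|^2$. The form $w^*\Sigma w-\del_te-|L_1(\ell_0,\ldots,\ell_h)|^2$ involves only $x$-derivatives of the $\ell_j$, and it vanishes when they are all constant multiples of one wave $e^{i\xi\cdot x}$. Its symbol is a polynomial in $\zeta,\eta\in\C^n$, which stand for the derivatives of the conjugated and of the unconjugated factor, and this symbol vanishes on $\zeta+\eta=0$. It is thus a combination of the $\zeta_j+\eta_j$, which is to say that the form is a divergence, as in \cite{pw}. Taking real parts gives $\phi$. The same argument gives $\phi'$, and, from (\ref{theta}), $\chi$.

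(iv) $\Rightarrow$ (ii). Take $\ell$ and $\ell'$ to be $e^{i\xi\cdot x}$ times functions of $t$. The divergences vanish. For large $h$, the forms $e,e',\theta$ become matrices $\Psi,\Psi',\Theta$, polynomial in $\xi$, which satisfy (\ref{theta}) and (\ref{lmi}). \epf

\noindent Remark 3.1: The proof obtains $G$ from $\Psi,\Psi'$ by rational operations. Its McMillan degree in $s$ is at most the size of the coupling matrix, which is known from the plant. What is not known in advance is its degree in $\xi$.

\section{deciding the existence of storage functions}

We now show that the solvability of (\ref{lmi}) can be decided. A solution, if there is one, is found by search. The task is to produce a finite certificate when there is none. Until Theorem 4.1, the notation of this section is independent of that of the previous ones.

Fix a real closed subfield $R\subset\R$. A {\em function field} is a finitely generated extension $K$ of $R$. A {\em prime divisor} of $K$ is a discrete valuation, trivial on $R$, whose residue field has transcendence degree one less than that of $K$.

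Let $q:V\to W$ be a quadratic map between finite dimensional spaces over a field of characteristic 0, that is, a list of quadratic forms. Put $b(x,y)=q(x+y)-q(x)-q(y)$.\medskip

\noindent Definition: A {\em relation} is a finite family $x_j\in V$ with $\sum q(x_j)=0$. The map $q$ is {\em definite} if every relation consists of zero vectors, and it is {\em balanced} if some relation spans $V$. A {\em quotient} of $q$ is a quadratic map $q':V'\to W'$, with $V'\neq0$, together with linear maps $\alpha:V\to V'$ and $\beta:W\to W'$, such that $\alpha$ is surjective and $\beta q=q'\alpha$.\medskip

If $q$ has a definite quotient over some extension field, then all the relations of $q$ lie in the proper subspace $V\cap\ker\alpha$, and $q$ is not balanced. We seek a converse in which the definiteness can be verified. The first two lemmas adapt Prestel's method of semiorderings \cite{pr} to vector valued forms.

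\begin{lemma} If $q$ is not balanced, it has a quotient $q':V'\to W'$ with the following properties. The space $W'$ has a total order, compatible with addition and with multiplication by squares. We have $q'(x)>0$ for $x\neq0$. For any $w,w'>0$ in $W'$, there is a sum of squares $\sigma$ with $w\leqslant\sigma w'$.
\end{lemma}
\pf We may assume that $q(V)$ spans $W$. Let $C$ be the set of sums of values of $q$. Every scalar is a difference of two squares, so $C-C=W$. Let $u=\sum q(e_i)$ for a basis $e_i$ of $V$. By hypothesis $-u\notin C$; in particular $-1$ is not a sum of squares. Lagrange's identity
\[
\big(\textstyle\sum a_i^2\big)u-q\big(\sum a_ie_i\big)=\sum_{i<j}q(a_je_i-a_ie_j)
\]
shows that for each $w\in W$ there is a sum of squares $\sigma$ with $\sigma u-w\in C$.

Let $C'\supset C$ be maximal among the sets which omit $-u$ and are closed under addition and multiplication by squares. If $w\notin C'$, then by maximality
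\begin{equation}\label{max}
-u-\sigma w\in C'\quad\mbox{for some nonzero sum of squares }\sigma .
\end{equation}
If also $-w\notin C'$, with corresponding $\sigma'$, then $-(\sigma+\sigma')u\in C'$. As $(\sigma+\sigma')^{-1}$ is a sum of squares, this gives $-u\in C'$, a contradiction. So $C'$ defines a total order on the quotient $W'$ of $W$ by the subspace $C'\cap-C'$, and $u>0$. By (\ref{max}) applied to $-w'$, each $w'>0$ satisfies $u\leqslant\sigma w'$ for some $\sigma$. Together with Lagrange's identity, this proves the last property.

Suppose that $q(x)=0$ in $W'$. Then $q(y)+a\,b(x,y)\geqslant0$ for all $y$ and all scalars $a$, and the last property forces $b(x,y)=0$ in $W'$. Hence such $x$ form a subspace, and $q$ descends to the quotient $V'$ of $V$ by it. As $u>0$, we have $V'\neq0$. \epf

We call this an {\em ordered quotient}, and write $|w|=\max(w,-w)$ for $w\in W'$.

\begin{lemma} Let $q$ be a quadratic map over a function field $K$ which is not balanced. Then $K$ has a nontrivial absolute value, either archimedean or trivial on $R$, such that $q$ is not balanced over the completion $\hat K$.
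\end{lemma}
\pf Replace $q$ by an ordered quotient. Fix $w>0$, and for scalars write $a\leqslant_wa'$ if $aw\leqslant a'w$. For rational $r>0$, the identities
\[
2r(r^2-a^2)=(r+a)^2(r-a)+(r-a)^2(r+a),\qquad2r(r\pm a)=(r\pm a)^2+(r^2-a^2)
\]
show that $-r\leqslant_wa\leqslant_wr$ if and only if $a^2\leqslant_wr^2$. Let $\|a\|\in[0,\infty]$ be the infimum of such $r$. The first description shows that $\|\cdot\|$ is subadditive. Inequalities between squares can be multiplied, so the second shows that it is multiplicative, apart from the case $0\cdot\infty$. Hence $\{a\mid\|a\|<\infty\}$ is a valuation ring containing $R$, and $\|\cdot\|$ vanishes on its maximal ideal.

If this ring is $K$, then $\|\cdot\|$ is an archimedean absolute value. Otherwise the ring has finite rank, and so lies in a valuation ring of rank one. In either case we obtain a nontrivial absolute value $|\cdot|_w$ such that
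\begin{equation}\label{small}
|a|_w<1\quad\Longrightarrow\quad-w\leqslant aw\leqslant w .
\end{equation}

These absolute values are all equivalent. For otherwise there are $w,w'>0$ and $c$ with $|c|_w<1<|c|_{w'}$. Choose sums of squares with $w'\leqslant\sigma w$ and $w\leqslant\sigma'w'$. For large $j$, (\ref{small}) gives $c^{2j}\sigma w\leqslant w$ and $2\sigma'c^{-2j}w'\leqslant w'$. Then
\[
2w\leqslant2\sigma'w'\leqslant c^{2j}w'\leqslant c^{2j}\sigma w\leqslant w ,
\]
which is absurd. Let $\hat K$ be the completion for this common absolute value.

Suppose that $x_1,x_2,\ldots$ is a relation over $\hat K$ whose first $k$ members are a basis. Then $\sum x_j\otimes x_j$ lies in the kernel of the linear map that $q$ induces on symmetric tensors. This kernel is defined over $K$, so we may approximate the tensor by a $K$-rational element $X$ of the kernel. Approximate also each $x_j$ by $y_j\in V$. In the basis $y_1,\ldots,y_k$, the matrix of $X-\sum_{j>k}y_j\otimes y_j$ is close to the identity. Completing squares, it equals $\sum_{i\leqslant k}(1+a_i)y_i'\otimes y_i'$, for a basis $y'_i$ of $V$ and scalars with $|a_i|<1$. Thus
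\[
0=\textstyle\sum_{i\leqslant k}(1+a_i)q(y'_i)+\sum_{j>k}q(y_j),
\]
whereas the right side is positive by (\ref{small}). \epf

We next study $q$ over a complete field. For a discrete valuation, the following notion takes the place of Springer's two residue forms.\medskip

\noindent Definition: Let $F$ have a discrete valuation, with uniformiser $\varpi$ and residue field $\kappa$. A quadratic map $q:V\to W$ over $F$ has {\em definite reduction} if there are coordinates on $V$, divided into blocks $x_1,\ldots,x_c$, and linear maps $\beta_j:W\to F^{r_j}$, such that for each $j$ the map
\begin{equation}\label{red}
\beta_j\,q(\varpi x_1,\ldots,\varpi x_{j-1},x_j,\ldots,x_c)
\end{equation}
has integral coefficients, and reduces modulo $\varpi$ to a definite map over $\kappa$ of the block $x_j$ alone.\medskip

Such a map is definite over the completion of $F$. Indeed, scale a nonzero relation so that its coordinates are integral and not all divisible by $\varpi$. If $j$ is the first block in which they are not all divisible, then (\ref{red}) yields a nonzero relation over $\kappa$.

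In the next two lemmas, $\Omega$ is a field which is complete for a nontrivial valuation $v$ with values in $\R$. Its valuation ring is $\cO$, and its residue characteristic is 0. If $v(a)>0$, then $1\pm a$ are squares. Hence in an ordered quotient over $\Omega$,
\begin{equation}\label{hensel}
v(a)>0,\ w\neq0\quad\Longrightarrow\quad|aw|<|w| .
\end{equation}

\begin{lemma} Let $v$ be discrete, with uniformiser $\varpi$. If $q$ is not balanced over $\Omega$, then it has a quotient with definite reduction.
\end{lemma}
\pf Replace $q$ by an ordered quotient. Write $w'\preccurlyeq w$ if $|w'|\leqslant\sigma|w|$ for a sum of squares $\sigma\in\cO$. This is a total preorder; let $\prec$ be its strict part. For $w\neq0$ put
\[
\Lambda(w)=\{w'\mid w'\preccurlyeq w\},\qquad\Lambda^-(w)=\{w'\mid w'\prec w\}.
\]
These are $\cO$-modules, since $|aw'|\leqslant(1+a^2)|w'|$. By (\ref{hensel}), $\varpi w'\prec w'$ for $w'\neq0$, so $\varpi\Lambda(w)\subset\Lambda^-(w)$. With the last property in Lemma 4.1, it follows that $\Lambda(w)$ spans $W$ and contains no line. As $\cO$ is complete, $\Lambda(w)$ is a lattice.

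We have $q(x+y)\leqslant2q(x)+2q(y)$. So for $x\neq0$, the set $V(x)=q^{-1}(\Lambda(q(x)))$ is an $\cO$-module, and it is a lattice for the same reason. These lattices are totally ordered by inclusion, and $V(\varpi x)=\varpi V(x)$. Let
\[
V_1\supsetneq V_2\supsetneq\cdots\supsetneq V_{c+1}=\varpi V_1
\]
be consecutive members of this chain. Choose coordinates in which $V_j$ consists of the vectors $(\varpi x_1,\ldots,\varpi x_{j-1},x_j,\ldots,x_c)$ with all $x_i$ integral.

Fix $j$, and write $V_j=q^{-1}(\Lambda(w))$, where $w$ is a value of $q$. Then $V_{j+1}=q^{-1}(\Lambda^-(w))$, and $b(V_j,V_j)\subset\Lambda(w)$. We claim that $b(x,y)\prec w$ for $x\in V_j$ and $y\in V_{j+1}$. If not, we may assume that $b(x,y)>0$, and that $q(x)\leqslant\sigma b(x,y)$ for a nonzero sum of squares $\sigma\in\cO$. Then
\[
0\leqslant q(x-2\sigma y)\leqslant-\sigma b(x,y)+4\sigma^2q(y).
\]
Hence $b(x,y)\preccurlyeq q(y)\prec w$, a contradiction.

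Thus $q$ induces a quadratic map $V_j/V_{j+1}\to\Lambda(w)/\Lambda^-(w)$ over the residue field. It is definite, because a sum of values of $q$ is at least as large as each of its terms. Finally, choose a basis of $\Lambda(w)$ in which $\Lambda^-(w)$ is defined by the divisibility of the first $r_j$ coordinates by $\varpi$, and let $\beta_j$ consist of these coordinates. \epf

\begin{lemma} Let $\Omega$ be spherically complete, with dense value group. If $q$ is not balanced over $\Omega$, then it has a quotient with components $\sum_{i\leqslant j}c^l_{ij}x_ix_j$, and there are real numbers $\rho_i,\tau_l$, such that
\begin{equation}\label{weights}
v(c^l_{ij})+\tau_l\geqslant\rho_i+\rho_j\qquad\mbox{for all }i,j,l,
\end{equation}
and such that every quadratic map whose coefficients $\tilde c$ satisfy $v(\tilde c^l_{ij}-c^l_{ij})+\tau_l>\rho_i+\rho_j$ is definite.
\end{lemma}
\pf Replace $q$ by an ordered quotient, fix $u>0$, and put
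\[
\omega(w)=\sup\{2v(a)\mid|w|\leqslant a^2u\}.
\]
By Lemma 4.1 and (\ref{hensel}), this is a real number for $w\neq0$. It is a nonincreasing function of $|w|$, and $\omega(a^2w)=2v(a)+\omega(w)$. If $2v(a_1)<v(a)<2v(a_2)$, then $|a_2^2w|\leqslant|aw|\leqslant|a_1^2w|$ by (\ref{hensel}). As the value group is dense, $\omega(aw)=v(a)+\omega(w)$ for all $a$. Also $|w+w'|\leqslant2\max(|w|,|w'|)$. So $\omega$ is an ultrametric norm, written additively. On a sum of nonnegative elements, it equals its least value on the terms.

Put $\mu(x)=\frac12\omega(q(x))$. This is a norm on $V$, as $q(x+y)\leqslant2q(x)+2q(y)$. From $|b(x,y)|\leqslant q(ax)+q(y/a)$ and density, we get $\omega(b(x,y))\geqslant\mu(x)+\mu(y)$.

A finite dimensional normed space over a spherically complete field has an orthogonal basis \cite{vr}. Take such bases $e_i$ of $V$ and $f_l$ of $W$, and put $\rho_i=\mu(e_i)$, $\tau_l=\omega(f_l)$. Then (\ref{weights}) holds. A map $\tilde q$ as in the statement satisfies $\omega(\tilde q(x)-q(x))>2\mu(x)$ for $x\neq0$. Therefore $\omega(\sum\tilde q(x_j))=2\min\mu(x_j)$, which is finite unless all the $x_j$ vanish. \epf

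The valuation of Lemma 4.2 need not have a finite description, and we must exchange it for a prime divisor. The method is in the spirit of Kuhlmann and Prestel \cite{kp}, and rests on three facts.\medskip

(F1) Let $K$ have a valuation of rank one and residue characteristic 0. Its henselisation and its completion lie in a spherically complete field, $K^h\subset\hat K\subset\Omega$, with the same value group and residue field as $K$. All three are henselian, and each contains a copy of the residue field. By the theorem of Ax-Kochen and Ershov, $K^h$ is an elementary substructure of the valued fields $\hat K$ and $\Omega$ \cite{pd}.\smallskip

(F2) Let $v$ be a nontrivial valuation of a function field $F$, trivial on $R$, and let finitely many nonzero elements of $F$ be given. By resolution of singularities \cite{hi}, $v$ dominates a regular local ring of a model of $F$, with parameters $t_1,\ldots,t_g$, in which each given element is a unit times a monomial $t^a$, $a\in\mathbb{Z}^g$. Moreover, we may take $a\geqslant0$ for the elements of nonnegative value. Let $\kappa_0$ be the residue field of this ring, so that its completion is $\kappa_0[[t]]$. For positive integers $\lambda_i$, the substitution $t_i=Z_iT^{\lambda_i}$ embeds $F$ in $\kappa_0(Z)((T))$. The order in $T$ restricts to a prime divisor $\nu_\lambda$ of $F$. Its residue field $\kappa_0(Z^a\mid a\cdot\lambda=0)$ is purely transcendental over $\kappa_0$, of degree $g-1$.\smallskip

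(F3) Let $E$ be a field, and let a quadratic map have coefficients in $E[Z_1^{\pm1},\ldots,Z_g^{\pm1}]$. If it is definite over $E$ at some point $Z=z\in(E^\times)^g$, then it is definite over $E(Z)$. Indeed, clear denominators in a nonzero relation, and expand its vectors in powers of $Z-z$. The coefficients of the lexicographically least monomial that occurs form a nonzero relation at $z$.

\begin{proposition} Let $q$ be a quadratic map over a function field $K$ which is not balanced. Then over some finite extension $F$ of $K$, it has a quotient which

{\rm(a)} is a single quadratic form, positive definite for some ordering of $F$, or

{\rm(b)} has definite reduction at some prime divisor of $F$.
\end{proposition}
\pf By Lemma 4.2, $q$ is not balanced over some completion $\hat K$. There are three cases.

Suppose that the absolute value is archimedean. Then $\hat K=\R$, as every map over $\C$ is balanced. The kernel of $q$ on symmetric tensors does not meet the open cone of positive definite tensors. By separation, $\beta q$ is positive semidefinite and nonzero for some real linear functional $\beta$. By Tarski's principle, $\beta$ may be chosen over the real closure of $K$ in $\R$, hence over a finite extension $F$. Dividing by the radical of $\beta q$ gives (a).

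Suppose next that it comes from a discrete valuation $v$, with uniformiser $\varpi\in K$, $v(\varpi)=1$, and residue field $\kappa$. Lemma 4.3 gives a quotient over $\hat K$ with definite reduction. The existence of a quotient, and of maps $\beta_j$, for which the coefficients of (\ref{red}) are integral with these same residues, is a first order statement with parameters in $K$. By (F1) it holds over $K^h$, and so over a finite extension $F\subset K^h$.

Apply (F2) to $\varpi$ and to the nonzero coefficients of the maps (\ref{red}), and take $\lambda_i=v(t_i)$. Then $\nu_\lambda$ agrees with $v$ on these elements, and in particular $\varpi$ is a uniformiser for $\nu_\lambda$. The coefficients of value 0 are units of the local ring. Hence the reductions at $v$ and at $\nu_\lambda$ are the same maps, with coefficients in $\kappa_0\subset\kappa$. They are definite over $\kappa_0$, and by (F3) they remain so over the residue field of $\nu_\lambda$. This is (b).

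Suppose finally that the value group is dense. The map $q$ is not balanced over $K^h$. The existence of a spanning relation of a given length is first order, so by (F1) $q$ is not balanced over $\Omega$ either. Take the quotient of Lemma 4.4. The conclusion of that lemma is unchanged if each coefficient is multiplied by a unit of residue 1. So by (F1) we may assume that the quotient is defined over a finite extension $F\subset K^h$.

By (F2), write each nonzero coefficient as $c^l_{ij}=\epsilon t^a$, where the unit $\epsilon$ has residue $\bar\epsilon\in\kappa_0$. Define a map $\bar q$ over $\kappa_0(Z)$, whose coefficient is $\bar\epsilon Z^a$ where (\ref{weights}) is an equality, and 0 elsewhere. Regard $\kappa_0$ as a subfield of $\Omega$ by (F1). At $Z=t$, the map $\bar q$ becomes one of the definite maps of Lemma 4.4. By (F3), $\bar q$ is definite over $\Omega(Z)$, and hence over $\kappa_0(Z)$.

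Consider now the conditions $\lambda_i>0$, together with $a\cdot\lambda+\tau_l-\rho_i-\rho_j=0$ or $>0$, according as (\ref{weights}) is an equality or not. They are homogeneous linear conditions on $(\lambda,\rho,\tau)$, with integer coefficients. They have a real solution with $\lambda_i=v(t_i)$, and so they have an integer solution. Use it to embed $F$ in $\kappa_0(Z)((T))$. Replace $x_i$ by $T^{-\rho_i}x_i$, and multiply the $l$-th component by $T^{\tau_l}$. The quotient then has integral coefficients, and reduces to $\bar q$ modulo $T$. It is therefore definite over $\kappa_0(Z)((T))$, which contains the completion of $F$ at $\nu_\lambda$. So $q$ is not balanced over this completion, and the discrete case, applied to $F$, finishes the proof. \epf

Restricting the ordering or the prime divisor from $F$ to $K$, we obtain a local-global principle.

\begin{corollary} A quadratic map over a function field $K$ is balanced if and only if it is balanced over every real closure of $K$, and over the completion of $K$ at every prime divisor.
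\end{corollary}

From now on, $R$ is the field of real algebraic numbers, and function fields are given by generators and relations.

\begin{proposition} There is an algorithm which decides whether a quadratic map over a function field is definite, and which finds a nonzero relation if it is not.
\end{proposition}
\pf We define a certificate for $q$ recursively. If $V=0$, it is empty. Otherwise it consists of
\begin{itemize}
\item a finite extension $F$ and a quotient of $q$ over $F$, as in Proposition 4.1;
\item in case (b), the prime divisor, the maps (\ref{red}), and a certificate for each of their reductions;
\item a certificate for the restriction of $q$ to the proper subspace $V\cap\ker\alpha$.
\end{itemize}
A map with a certificate is definite: the quotient is definite, so every relation lies in $V\cap\ker\alpha$, where it vanishes. Conversely, a definite map with $V\neq0$ is not balanced, and its restrictions are definite. So it has a certificate, by Proposition 4.1 and induction, first on the transcendence degree and then on $\dim V$.

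Certificates are finite objects, and they can be checked. The valuation ring of a prime divisor is a localisation of a finitely generated $R$-algebra. Thus a prime divisor can be specified by such an algebra $S\subset F$, with field of fractions $F$, which contains $\varpi$ and the coefficients of (\ref{red}), and in which $\varpi S$ is a nonzero prime ideal. The residue field is the field of fractions of $S/\varpi S$. These conditions, and the congruences modulo $\varpi$, are decided by the standard algorithms for polynomial ideals \cite{se}. The subspace $V\cap\ker\alpha$ is found by expanding $\alpha$ in a basis of $F$ over $K$. In case (a), diagonalise the form. By the Artin-Lang theorem, its entries are positive for some ordering if and only if they are all defined and positive at some nonsingular real point of a model of $F$, and this is decided by Tarski's algorithm \cite{bcr}.

Now enumerate, in parallel, all finite families of vectors and all candidate certificates. Exactly one of the two searches, for a nonzero relation and for a certificate, succeeds. \epf

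\begin{theorem} There is an algorithm which, given $n$ and symmetric matrices $\Phi_0,\ldots,\Phi_r$ of rational functions of $\xi\in\R^n$ with real algebraic coefficients, decides whether
\[
\Phi_0+y_1\Phi_1+\cdots+y_r\Phi_r\succeq0
\]
has a solution $y_j\in\R(\xi)$. If it does, the algorithm finds one with real algebraic coefficients.
\end{theorem}
\pf By Tarski's principle, applied to the coefficients of the $y_j$, there is a solution in $\R(\xi)$ if and only if there is one in $K=R(\xi)$. Such a solution can be found by enumeration, so it suffices to decide existence.

Let $L$ be a $K$-space of symmetric matrices. By Artin's theorem, the nonnegative matrices are the sums of matrices $xx^T$. So $L$ has a nonzero nonnegative element exactly when the map $x\mapsto xx^T$ modulo $L$ is not definite. Proposition 4.2 decides this, and finds such an element.

We use this test in a facial reduction, as is usual for semidefinite programs. Regard $L$ as a space of quadratic forms on a space $U_0$. Given $U_j$, look for $X_j\in L$ whose restriction to $U_j$ is nonzero and nonnegative, and let $U_{j+1}\subsetneq U_j$ be the radical of this restriction. The process stops at some $U_e$.

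If $U_e=0$, then $L$ contains a positive form, by descending induction on $j$. Indeed, let $X\in L$ be positive on $U_{j+1}$. The form $X_j$ is positive on the $X$-orthogonal complement of $U_{j+1}$ in $U_j$. Let $\tau=1+{\rm tr}((X_j^{-1}X)^2)$, computed on this complement. It exceeds the moduli of the eigenvalues of $X_j^{-1}X$, which are real. Hence $X+\tau X_j$ is positive on $U_j$.

If $U_e\neq0$, then every nonnegative element of $L$ vanishes on $U_e$, and so has $U_e$ in its radical. Replace $L$ by the space of its elements with $U_e$ in their radical, regarded as forms on $U_0/U_e$, and begin again. The dimension has dropped, so after finitely many rounds we have computed a subspace $U$ of the original space, which lies in the radical of every nonnegative element of $L$ and is the radical of one of them.

Apply this to the space $L$ of the matrices ${\rm diag}(y_0,\ y_0\Phi_0+\cdots+y_r\Phi_r)$. The inequality is solvable if and only if $L$ has a nonnegative element with $y_0\neq0$. This is so exactly when the first basis vector is not in $U$. \epf

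We return to the notation of Sections 2 and 3.

\begin{theorem} There is an algorithm which, given $n$, a plant whose laws have algebraic coefficients, and an algebraic number $\gamma>0$, decides whether the gain $\gamma$ is achievable. If it is, the algorithm computes a controller which achieves it. In particular, the infimum of the achievable gains, when it is finite, can be computed to any accuracy.
\end{theorem}
\pf Scale $d$ so that $\gamma=1$. Let $\V\subset Q^{k_w+k_c}$ be the kernel of $P$. Then $\V(B_0)=\iota_w^{-1}(\V)$ and $\V(B_w)=\pi_w(\V)$, so $M$, $M'$ and $\Theta$ are found by linear algebra. A hermitian matrix $H_1+iH_2$ is nonnegative if and only if the real symmetric matrix $\left(\begin{smallmatrix}H_1&-H_2\\H_2&H_1\end{smallmatrix}\right)$ is. Thus (\ref{lmi}) is an inequality of the kind in Theorem 4.1, in the real and imaginary parts of $\Psi$ and $\Psi'$. By Theorem 3.1, deciding it decides the synthesis problem.

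A solution yields $G$ by Remark 3.1. The module $N$ of Corollary 2.1, and its canonical controller, are then computed by Gr\"obner bases. The last statement follows by bisection, as every number greater than an achievable gain is achievable. \epf

\noindent Remark 4.1: The proof gives no estimate of the running time. Nor does it decide whether the infimum is finite.

\section{local control of the electro-magnetic field}

We show, by means of the Maxwell equations, that rationality in Theorem 3.1 cannot be replaced by solvability at each spatial frequency, even if a loss in the gain by a fixed factor is allowed.

Choose units in which the speed of light is 1, and absorb the factor $4\pi$ in the sources. Let the field be disturbed by a magnetisation $d$. The controller measures $d$, and applies a polarisation ${\bf P}$ and a magnetisation ${\bf M}$. The charge and current densities are then $-\nabla\cdot{\bf P}$ and $\del_t{\bf P}+\nabla\times({\bf M}+d)$, and the laws of the plant are
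\begin{equation}\label{maxwell}
\begin{array}{ll}
\nabla\cdot({\bf E}+{\bf P})=0,&\nabla\cdot{\bf B}=0,\\[1mm]
\nabla\times{\bf E}+\del_t{\bf B}=0,\qquad&\nabla\times({\bf B}-{\bf M}-d)=\del_t({\bf E}+{\bf P}).
\end{array}
\end{equation}
Fix a weight $\mu>0$. Let $w=(d,f)$, where $f=({\bf E},{\bf B},{\bf P},\mu{\bf M})$, and let $c$ be a copy of $(d,{\bf P},{\bf M})$. Thus $|f|^2$ measures the energy of the field together with the effort of the controller.

As in \cite{sh}, the hidden system consists of the vacuum solutions, and its symbol space is 0. So the matrices which satisfy (\ref{sandwich}) are all the rational matrices $G=(G_{\bf E},G_{\bf B},G_{\bf P},\mu G_{\bf M})$ that solve (\ref{maxwell}) with $\del_t=s$, $\nabla=i\xi$ and $d=I$.

\begin{proposition} {\rm(i)} The least achievable gain of this plant is $\mu$.

{\rm(ii)} There is a solution $G$ of the same equations, rational in $s$, $\xi$ and $|\xi|$, with $\|G\|^2\leqslant2\mu^2/(2+\mu^2)$ for all $\re s>0$ and $\xi\neq0$.
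\end{proposition}
\pf (i) The choice ${\bf M}=-d$, ${\bf E}={\bf B}={\bf P}=0$ has gain $\mu$. Conversely, let $G$ be a rational solution with $G/\gamma$ contractive. Expand $G(\tau s,\tau\xi)$ as a Laurent series in $\tau$, with coefficients over $Q$. It is bounded by $\gamma$ for $\tau>0$ and $\re s>0$, so there are no negative powers, and the constant term $G^0$ has the same bound. The equations (\ref{maxwell}) are homogeneous in $(s,\xi)$, so $G^0$ also solves them.

Now $G^0$ is rational and homogeneous of degree 0, and hence $G^0(-s,-\xi)=G^0(s,\xi)$. For generic $\xi$, the matrix $G^0(\cdot,\xi)$ is therefore bounded in both half planes, and so it is independent of $s$. The coefficient of $s$ in the third equation gives $G^0_{\bf B}=0$. The fourth, at $s=0$, then gives $\xi\times(G^0_{\bf M}+I)=0$. Thus for $d$ orthogonal to $\xi$, the vector $G^0_{\bf M}d$ differs from $-d$ by a multiple of $\xi$. It follows that $\|G^0_{\bf M}\|\geqslant1$, and that $\gamma\geqslant\mu$.

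(ii) Let $r=|\xi|$, and let $J$ be the hermitian matrix of the map $d\mapsto i\xi\times d/r$. Then $J^2$ is the projection orthogonal to $\xi$. For $0<\theta<1$, put
\[
G_{\bf E}=-\frac{\theta s}{s+r}J,\qquad G_{\bf B}=\frac{\theta r}{s+r}J^2,\qquad G_{\bf P}=\theta\,\frac{s-r}{s+r}J,\qquad G_{\bf M}=-(1-\theta)J^2 .
\]
Substitution, with $\nabla\times=rJ$ and $J^3=J$, shows that these solve (\ref{maxwell}). For $\re s>0$ we have $|s|^2+r^2\leqslant|s+r|^2$ and $|s-r|\leqslant|s+r|$. Hence $\|G\|^2\leqslant2\theta^2+\mu^2(1-\theta)^2$. Take $\theta=\mu^2/(2+\mu^2)$. \epf

The design in (ii) is causal, and its gain is less than $\sqrt2$ however large $\mu$ may be. It damps a wave of frequency $\xi$ at the rate $|\xi|$, which is the symbol of a nonlocal operator. By (i), no system of constant coefficient differential laws for the sources does better than to cancel the disturbance outright.

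\end{document}
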